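\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hlambda}{\widehat{\lambda}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof that Gradient Descent with Projection\\
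Learns Low-Degree Polynomials at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regression of a spherical polynomial of fixed degree $k_0$ in $\RR^d$ by a wide two-layer ReLU network trained by Gradient Descent with Projection (GDP). Yang and Li (2026) showed that $n\gtrsim\log(4/\delta)\,d^{2k_0}$ samples give a risk of order $\log(4/\delta)\,d^{k_0}/n$. Their proof combines uniform convergence to the Neural Tangent Kernel, perturbation bounds for spectral projections, and local Rademacher complexity. We give a short proof that needs none of the three. One induction compares the network with the corresponding kernel iteration, and the risk of that iteration is read off in the empirical eigenbasis. The only concentration tools are Bernstein's inequality in a Hilbert space and a chi-square bound for the noise. The conclusion is also stronger: the risk is of order $(d^{k_0}+\log(4/\delta))/n$ with probability $1-\delta$, and the required width drops from $(n/d^{k_0})^{25/2}d^{5/2}$ to $(n/d^{k_0})^{7}$.
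\end{abstract}

\section{Introduction}

Wide neural networks trained by gradient descent (GD) can be studied through the Neural Tangent Kernel (NTK) \citep{jacot2018,du2019}. The components of the target along the leading eigenspaces of this kernel are fitted first \citep{su2019,basri2019,cao2021}. For uniform data on the sphere these eigenspaces consist of low-degree spherical harmonics, which makes polynomials a natural test of how sharp a risk bound for a trained network can be.

\citet{yangli2026} obtained such a bound for Gradient Descent with Projection (GDP). In each step, GDP projects the residual onto the top $r_0=\Theta(d^{k_0})$ eigenvectors of the NTK Gram matrix. Their main theorem bounds the risk for a degree-$k_0$ target by a constant times $\log(4/\delta)\,d^{k_0}/n$. Up to the logarithm, this is the minimax rate for a kernel of rank $r_0$ \citep{raskutti2012}. A companion result treats a different network, with channel attention \citep{yang2025}. The proof of Yang and Li, the only one we know for their theorem, is long. It places the trained network in a function class by uniform convergence over the sphere. It then bounds the training loss by comparing spectral projections, and passes to the population risk by local Rademacher complexity \citep{bartlett2005}.

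In this paper we prove their theorem, in a stronger form (Theorem~\ref{thm:main}), without introducing a class of candidate functions. Two observations make this possible. First, under their sample size condition, the empirical covariance operator is within a fraction of the spectral gap of the population operator. On the subspace where GDP acts, the empirical norm therefore already controls the population norm. Second, the risk is a mean square, so the kernel of the network has to approximate the NTK only in mean square. This is a statement about averages of independent vectors in a Hilbert space.

\medskip\noindent\textbf{Relation to Existing Techniques.}
The model, the algorithm and the rate are due to \citet{yangli2026}, and the ingredients of our proof have precedents. Comparing a network with a kernel iteration is an established method \citep{e2020,nitanda2021,nguyen2023}. For deep ReLU networks, \citet{zhou2026} carry it out through two intermediate models and a uniform bound on the kernel error. Counting the neurons whose activation can change is an argument of \citet{du2019}. Our treatment of the kernel iteration belongs to the integral operator approach of \citet{smale2007} and \citet{caponnetto2007}, and it uses the one-vector residual estimate behind the theorem of \citet{davis1970}. The closest result to that step is \citet[Proposition~1]{dicker2016}, on kernel principal component regression with a target in finitely many eigenspaces. Its bias term would be of order $d^{2k_0}/n$ here, which is too large for our purpose. Our contribution is an arrangement of these ideas that gives a short and complete proof for GDP.

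Section~\ref{sec:setup} recalls the problem and Section~\ref{sec:main} states the result. Section~\ref{sec:roadmap} derives it from two deterministic estimates. These estimates, and the facts we need about the eigenvalues of the NTK, are proved in the appendix. No result of \citet{yangli2026} is used.

\medskip\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$, and let $P$ be the uniform distribution on the unit sphere $\mathbb{S}^{d-1}\subset\RR^d$, $d\ge2$. The norm of $L^2(P)$ is $\|\cdot\|_P$, and the operator norm is $\|\cdot\|$. On $\RR^n$ we use $\langle\bu,\bv\rangle_n=\bu^\top\bv/n$ and the associated norm $\|\cdot\|_n$. For a sample $\bS=(\bx_i)_{i\in[n]}$ with empirical distribution $P_n$, we write $g(\bS)=(g(\bx_i))_{i\in[n]}$ and $\|g\|_n=\|g(\bS)\|_n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters fixed in the first sentence of Theorem~\ref{thm:main}.

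\section{Problem Setup}\label{sec:setup}

The setting is that of \citet{yangli2026}, with slightly lighter notation.

\subsection{Two-Layer Neural Network}

The features $\bx_1,\dots,\bx_n$ are i.i.d.\ with law $P$, and the responses are $\by=f^*(\bS)+\bxi$. The noise $\bxi$ is independent of $\bS$ and has i.i.d.\ entries with $\E e^{\lambda\xi_i}\le e^{\lambda^2\sigma_0^2/2}$ for all $\lambda\in\RR$. With $\sigma(\tau)=\max\{\tau,0\}$ and an even width $m$, the network after $t$ training steps is
\begin{equation}\label{eq:net}
f_t(\bx)=\frac1{\sqrt m}\sum_{r=1}^m\Big(a_r\,\sigma\big(\bw_r(t)^\top\bx\big)+b_r(t)\,I_r(\bx)\Big),
\qquad I_r(\bx)=\ind{\bw_r(0)^\top\bx\ge0}.
\end{equation}
The functions $I_r$ form the augmented feature. For $r\in[m/2]$, we draw $\bw_{2r}(0)\sim\mathcal N(\mathbf 0,\kappa^2\bI_d)$ and a uniform sign $a_{2r}$, all independent of each other and of the data, and we put $\bw_{2r-1}(0)=\bw_{2r}(0)$ and $a_{2r-1}=-a_{2r}$. All $b_r(0)$ are zero, so $f_0=0$.

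\subsection{Kernel and Target Function}

The NTK of (\ref{eq:net}) is
\begin{equation}\label{eq:kernel}
K(\bx,\bz)=(1+\bx^\top\bz)\,\E\big[I_1(\bx)I_1(\bz)\big]
=(1+\bx^\top\bz)\,\frac{\pi-\arccos(\bx^\top\bz)}{2\pi}.
\end{equation}
It satisfies $0\le K\le1$ and $K(\bx,\bx)=1$. Let $\cH$ be its reproducing kernel Hilbert space, let $K_\bx=K(\cdot,\bx)$, and define $T_K=\E_{\bx\sim P}[K_\bx\otimes K_\bx]$, that is, $T_Kg=\E_{\bx\sim P}[g(\bx)K_\bx]$. The reproducing property gives
\begin{equation}\label{eq:rkhs}
\|g\|_\infty\le\|g\|_\cH,\qquad \|g\|_P^2=\langle g,T_Kg\rangle_\cH\qquad(g\in\cH).
\end{equation}
On the space $\cH_\ell$ of spherical harmonics of degree $\ell$, the operator $T_K$ acts as a scalar $\mu_\ell$. Theorem~\ref{thm:eig} in the appendix shows that
\begin{equation}\label{eq:eig}
\mu_0>\mu_1>\dots>0,\qquad \mu_\ell\asymp\mu_\ell-\mu_{\ell+1}\asymp d^{-\ell}\quad(0\le\ell\le k_0).
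\end{equation}
By Mercer's theorem, $\cH$ is the orthogonal sum of the spaces $\cH_\ell$. The target is a polynomial of degree at most $k_0$ with bounded norm:
\begin{equation}\label{eq:target}
f^*=\sum_{\ell=0}^{k_0}f^*_\ell,\qquad f^*_\ell\in\cH_\ell,\qquad\|f^*\|_\cH\le\gamma_0 .
\end{equation}
We set $r_0=\sum_{\ell\le k_0}\dim\cH_\ell$. Counting monomials shows that $r_0\le(d+1)^{k_0}\lesssim d^{k_0}$.

\subsection{Training by Gradient Descent with Projection}

The matrix $\bK_n=(K(\bx_i,\bx_j)/n)_{i,j\in[n]}$ is positive semidefinite with trace $1$. Let $1\ge\hlambda_1\ge\dots\ge\hlambda_n\ge0$ be its eigenvalues, with eigenvectors $\bv_1,\dots,\bv_n$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$. Let $\bP$ be the orthogonal projection onto the span of $\bv_1,\dots,\bv_{r_0}$. With the residual $\bu(t)=f_t(\bS)-\by$ and a learning rate $\eta\in(0,1)$, GDP performs $T$ steps of
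\begin{equation}\label{eq:gdp}
\begin{aligned}
\bw_r(t+1)&=\bw_r(t)-\frac{\eta\,a_r}{n\sqrt m}\sum_{i=1}^n[\bP\bu(t)]_i\,\ind{\bw_r(t)^\top\bx_i\ge0}\,\bx_i,\\
b_r(t+1)&=b_r(t)-\frac{\eta}{n\sqrt m}\sum_{i=1}^n[\bP\bu(t)]_i\,I_r(\bx_i).
\end{aligned}
\end{equation}

\section{Summary of Main Result}\label{sec:main}

The following risk bound is proved in Section~\ref{sec:proof-main}.

\begin{theorem}\label{thm:main}
Fix an integer $k_0\ge1$ and constants $\gamma_0,\sigma_0,c_1,c_2>0$, $\kappa,c_0\in(0,1]$ and $\eta\in(0,1)$. There is a constant $C_0\ge1$, depending only on these, with the following property. Let $d\ge2$ and $\delta\in(0,1)$, let $f^*$ satisfy (\ref{eq:target}), and suppose that
\[
n\ge C_0\log(4/\delta)\,d^{2k_0},\qquad
m\ge\Big(\frac n{d^{k_0}}\Big)^{7},\qquad
\frac{c_1n}{d^{k_0}}\le T\le\frac{c_2n}{d^{k_0}} .
\]
Then, with probability at least $1-\delta$ over the features, the noise and the initialization, the network trained by (\ref{eq:gdp}) satisfies
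\[
\E_P\big[(f_t-f^*)^2\big]\lesssim\frac{d^{k_0}+\log(4/\delta)}{n}
\qquad\text{for all integers } t\in[c_0T,T].
\]
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3.1 of \citet{yangli2026}. The conditions on $n$, $\eta$ and $T$ are the same, and $d^{k_0}+\log(4/\delta)\le2\log(4/\delta)\,d^{k_0}$. Since $n/d^{k_0}\ge C_0$, their condition on $m$ implies ours once $C_0$ is large. Table~\ref{tab:compare} lists the differences. In particular, the risk now has the minimax order $d^{k_0}/n$ whenever $\log(4/\delta)\lesssim d^{k_0}$.

\begin{table}[ht]
\centering\small
\caption{The two risk bounds for GDP. Both assume $n\gtrsim\log(4/\delta)\,d^{2k_0}$ and $T\asymp n/d^{k_0}$.}
\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \citet[Theorem 3.1]{yangli2026} & Theorem~\ref{thm:main}\\ \hline
Order of the risk & $\log(4/\delta)\,d^{k_0}/n$ & $(d^{k_0}+\log(4/\delta))/n$\\ \hline
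Required width & $(n/d^{k_0})^{25/2}d^{5/2}$ & $(n/d^{k_0})^{7}$\\ \hline
Failure probability & $\delta+e^{-\Theta(n)}+2e^{-\Theta(r_0)}+2/n$ & $\delta$\\ \hline
\end{tabular}
\end{table}

\section{Roadmap of Proofs}\label{sec:roadmap}

Section~\ref{sec:defs} defines a kernel iteration $h_t$ and a number $\rho_R$ that measures the quality of the initialization. Section~\ref{sec:init} bounds $\rho_R$. Section~\ref{sec:proof-main} proves Theorem~\ref{thm:main} from the bounds on $f_t-h_t$ and $h_t-f^*$ stated in Section~\ref{sec:key}. Section~\ref{sec:strategy} compares the argument with the original one.

\subsection{Basic Definitions}\label{sec:defs}

The sampling operator $\cS\colon\cH\to\RR^n$, $\cS g=g(\bS)$, has the adjoint $\cS^*\bv=\frac1n\sum_iv_iK_{\bx_i}$. Thus $\cS\cS^*=\bK_n$, while
\[
T_n:=\cS^*\cS=\frac1n\sum_{i=1}^nK_{\bx_i}\otimes K_{\bx_i}
\]
is the empirical version of $T_K$. The kernel counterpart of GDP is
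\begin{equation}\label{eq:h}
h_0=0,\qquad h_{t+1}=h_t-\eta\,\cS^*\bP\big(h_t(\bS)-\by\big).
\end{equation}
The matrix $\bA=\bI_n-\eta\bK_n\bP$ is symmetric with eigenvalues in $[0,1]$. Evaluating (\ref{eq:h}) on $\bS$ gives
\begin{equation}\label{eq:res}
h_t(\bS)-\by=-\bA^t\by .
\end{equation}
For a radius $R>0$, we attach two functions to each neuron:
\[
G_r(\bx,\bz)=(1+\bx^\top\bz)I_r(\bx)I_r(\bz),\qquad
J_r(\bx,\bz)=\ind{\,|\bw_r(0)^\top\bx|\le R\ \text{ or }\ |\bw_r(0)^\top\bz|\le R\,}.
\]
The first is the neuron's kernel at initialization. The second records whether a move of length $R$ can change its activation at $\bx$ or $\bz$. With the measure $\nu=(P+P_n)\otimes P_n$, which has mass $2$, put
\[
D_R=\bigg|\frac1m\sum_{r=1}^mG_r-K\bigg|+\frac1m\sum_{r=1}^mJ_r,
\qquad \rho_R=\|D_R\|_{L^2(\nu)} .
\]

\subsection{Mean-Square Convergence to the NTK}\label{sec:init}

\begin{theorem}\label{thm:init}
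Fix $\bS$, $R>0$ and $\delta\in(0,1)$, and let $m\ge\log(4/\delta)$. With probability at least $1-\delta$ over the initialization, $\rho_R\lesssim R+\sqrt{\log(4/\delta)/m}$.
\end{theorem}

\begin{proof}
By (\ref{eq:kernel}), $\E G_r=K$. Since $\bw_r(0)^\top\bx\sim\mathcal N(0,\kappa^2)$, we have $0\le\E J_r\le2R/\kappa$ pointwise. Each of $\frac1m\sum_rG_r$ and $\frac1m\sum_rJ_r$ is an average of $m/2$ i.i.d.\ elements of $L^2(\nu)$ of norm at most $3$. Apply Bernstein's inequality (Theorem~\ref{thm:bernstein}) to each, with failure probability $\delta/2$.
\end{proof}

\subsection{Proof of the Main Result}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Theorems~\ref{thm:couple} and~\ref{thm:kernel} below. Put
\[
L=\log(4/\delta),\qquad N=n/d^{k_0},\qquad B=\gamma_0+2\sigma_0,\qquad R=2BT/\sqrt m .
\]
Then $T\asymp N\ge C_0L$ and $L/n\le d^{-2k_0}/C_0$. The hidden constants below do not depend on $C_0$, which we take large enough. We use $k_0+5$ probabilistic estimates, each with failure probability $\delta'=\delta/(k_0+5)$. Note that $\log(4/\delta')\lesssim L$.

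\emph{The features.} The operator $K_\bx\otimes K_\bx$ has Hilbert--Schmidt norm $1$. By (\ref{eq:rkhs}), the vector $f^*_\ell(\bx)K_\bx\in\cH$ has norm at most $\gamma_0$ and mean squared norm $\|f^*_\ell\|_P^2\le\mu_\ell\gamma_0^2$. Theorem~\ref{thm:bernstein} and (\ref{eq:eig}) therefore give
\begin{align}
\|T_n-T_K\|&\lesssim\sqrt{L/n}\le C_0^{-1/2}d^{-k_0},\label{eq:e1}\\
\|(T_n-T_K)f^*_\ell\|_\cH&\lesssim L/n+\sqrt{\mu_\ell L/n}\lesssim\sqrt{d^{-\ell}L/n}\qquad(0\le\ell\le k_0).\label{eq:e2}
\end{align}

\emph{The noise and the initialization.} Conditionally on $\bS$, apply Lemma~\ref{lem:noise} to $\bP$ and to $\bI_n$, and apply Theorem~\ref{thm:init}. Since $m\ge N^7$, we obtain
\begin{equation}\label{eq:e3}
\|\bP\bxi\|_n^2\lesssim\frac{r_0+L}n,\qquad
\|\bxi\|_n\le2\sigma_0,\qquad
\rho_R\lesssim\frac{T+\sqrt L}{\sqrt m}\lesssim N^{-5/2}.
\end{equation}

With probability at least $1-\delta$, all of (\ref{eq:e1})--(\ref{eq:e3}) hold. We work on this event and let $t\in[c_0T,T]$. We have $\|\by\|_n\le B$ and $\rho_RT\lesssim C_0^{-3/2}$, so Theorem~\ref{thm:couple} applies and gives
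\[
\|f_t-h_t\|_P^2\lesssim\big(N^{-5/2}N^2\big)^2=\frac{d^{k_0}}n .
\]
By (\ref{eq:eig}) and (\ref{eq:e1}), $\|T_n-T_K\|\le(\mu_{k_0}-\mu_{k_0+1})/3$. Also, $\mu_\ell-\mu_{k_0+1}\ge\mu_\ell-\mu_{\ell+1}\gtrsim d^{-\ell}$ for $\ell\le k_0$. Hence Theorem~\ref{thm:kernel} gives
\[
\|h_t-f^*\|_P^2\lesssim\frac1N+\frac{r_0+L}n+d^{-k_0}\bigg(\sum_{\ell=0}^{k_0}\sqrt{\frac{d^{\ell}L}n}\bigg)^2
\lesssim\frac{d^{k_0}+L}n .
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Detailed Roadmap and Key Results}\label{sec:key}

The two results used above are deterministic. Both are proved in Section~\ref{sec:proof-key}. First, the network follows the kernel iteration whenever $\rho_R$ is small.

\begin{theorem}\label{thm:couple}
Suppose that $\|\by\|_n\le B$, and that $2\rho_RT\le1$ for $R=2BT/\sqrt m$. Then
\[
\|f_t-h_t\|_P\le2B\rho_RT^2\qquad(0\le t\le T).
\]
\end{theorem}

Second, the risk of the kernel iteration is bounded by an optimization term, a noise term, and a term for the part of the target that the projection discards.

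\begin{theorem}\label{thm:kernel}
Suppose that $\|T_n-T_K\|\le(\mu_{k_0}-\mu_{k_0+1})/3$. Then, for every $t\ge1$,
\[
\|h_t-f^*\|_P^2\le\frac{\gamma_0^2}{\eta t}+3\|\bP\bxi\|_n^2
+3\mu_{k_0}\bigg(\sum_{\ell=0}^{k_0}\frac{\|(T_n-T_K)f^*_\ell\|_\cH}{\mu_\ell-\mu_{k_0+1}}\bigg)^2 .
\]
\end{theorem}

\subsection{Proof Strategy}\label{sec:strategy}

We point out what takes the place of each main component of the proof of \citet{yangli2026}.

First, they import two uniform convergence theorems, and they analyze the network once on the training set and once more on the whole sphere. We write a GDP step exactly as a kernel step with a perturbed kernel. The resulting recursion (\ref{eq:rec}) serves both on and off the training set. It involves the perturbation only through $\rho_R$, so Theorem~\ref{thm:init} is enough.

Second, their passage from training loss to risk requires a localized function class, its Rademacher complexity, and a fixed point computation. Here it is the single inequality (\ref{eq:split}) between quadratic forms.

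Third, they control the discarded part of $f^*$ by the Hilbert--Schmidt distance between two spectral projections. We use only that each $f^*_\ell$ is an approximate eigenvector of $T_n$, in (\ref{eq:tail}). This is also why the logarithm becomes additive: the sampling error along $f^*_\ell$ has variance at most $\mu_\ell\gamma_0^2/n$.

\section{Conclusion}

The risk bound of \citet{yangli2026} for GDP follows from one induction, one computation in an eigenbasis, and two standard concentration inequalities. The same argument lowers the required width and turns the factor $\log(4/\delta)$ into an additive term. We have not tried to optimize the exponent $7$ in the width, and we have not considered their separate result on selecting an unknown degree.

\appendix
\bigskip\noindent
Section~\ref{sec:tools} states the two concentration inequalities, Section~\ref{sec:harmonic} recalls three classical formulas, and Section~\ref{sec:proofs} contains the remaining proofs.

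\section{Mathematical Tools}\label{sec:tools}

\begin{theorem}[Bernstein's inequality; {\citealp{pinelis1994}; \citealp[Lemma~2]{smale2007}}]\label{thm:bernstein}
Let $Z_1,\dots,Z_p$ be i.i.d.\ in a separable Hilbert space, with $\|Z_1\|\le M$ almost surely. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\bigg\|\frac1p\sum_{i=1}^pZ_i-\E Z_1\bigg\|\le\frac{2M\log(2/\delta)}p+\sqrt{\frac{2\,\E\|Z_1\|^2\log(2/\delta)}p}.
\]
\end{theorem}

The next lemma is a simple case of the inequality of \citet{hsu2012}, and we include their argument.

\begin{lemma}\label{lem:noise}
Let $\bM$ be a fixed orthogonal projection of rank $q$ on $\RR^n$. For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\|\bM\bxi\|_n^2\le\sigma_0^2\big(2q+4\log(1/\delta)\big)/n$.
\end{lemma}

\begin{proof}
Let $\mathbf g\sim\mathcal N(\mathbf 0,\bI_n)$ be independent of $\bxi$. Apply Markov's inequality to
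\[
\E\exp\Big(\frac{\|\bM\bxi\|_2^2}{4\sigma_0^2}\Big)
=\E\exp\Big(\frac{\mathbf g^\top\bM\bxi}{\sqrt2\,\sigma_0}\Big)
\le\E\exp\Big(\frac{\|\bM\mathbf g\|_2^2}4\Big)=2^{q/2}.\qedhere
\]
\end{proof}

\section{Background about Harmonic Analysis on Spheres}\label{sec:harmonic}

The following facts can be found in \citet{efthimiou2014}. The Legendre polynomials $Q_\ell$ in dimension $d$ are given by the Rodrigues formula
\begin{equation}\label{eq:rodrigues}
(1-\tau^2)^{\frac{d-3}2}Q_\ell(\tau)
=\frac{(-1)^\ell}{(d-1)(d+1)\cdots(d+2\ell-3)}\Big(\frac{\mathrm d}{\mathrm d\tau}\Big)^{\ell}(1-\tau^2)^{\ell+\frac{d-3}2},
\end{equation}
with $Q_0=1$. They satisfy $\tau Q_0=Q_1$ and
\begin{equation}\label{eq:three}
\tau Q_\ell=\alpha_\ell Q_{\ell-1}+(1-\alpha_\ell)Q_{\ell+1},\qquad\alpha_\ell=\frac{\ell}{2\ell+d-2}\le\frac12\qquad(\ell\ge1).
\end{equation}
The Funk--Hecke formula states that the integral operator on $L^2(P)$ with a bounded kernel $\phi(\bx^\top\bz)$ acts on $\cH_\ell$ as the scalar
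\begin{equation}\label{eq:funk}
\omega_d\int_{-1}^1\phi(\tau)Q_\ell(\tau)(1-\tau^2)^{\frac{d-3}2}\,\mathrm d\tau,
\qquad\omega_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\asymp\sqrt d .
\end{equation}

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proofs for Results in Section~\ref{sec:key}}\label{sec:proof-key}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
Write $\rho=\rho_R$ and $e_t=f_t-h_t$, so that $e_0=0$. We show by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
\|e_t\|_n\le2B\rho\,t,\qquad\|e_t\|_P\le2B\rho\,t^2 .
\end{equation}
Assume (\ref{eq:ind}) up to some time $t<T$. For $s\le t$, (\ref{eq:res}) gives
\[
\|\bP\bu(s)\|_n\le\|\bu(s)\|_n\le\|\bA^s\by\|_n+\|e_s\|_n\le B+2B\rho T\le2B .
\]
By (\ref{eq:gdp}), each of the first $t+1$ steps thus moves $\bw_r$ by at most $2B/\sqrt m$. The segment from $\bw_r(t)$ to $\bw_r(t+1)$ therefore lies within distance $R$ of $\bw_r(0)$.

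Let $\theta_r(\bx)\in[0,1]$ be the average of $\ind{\bw^\top\bx\ge0}$ as $\bw$ runs over this segment. Then
\[
\sigma\big(\bw_r(t+1)^\top\bx\big)-\sigma\big(\bw_r(t)^\top\bx\big)=\theta_r(\bx)\,\big(\bw_r(t+1)-\bw_r(t)\big)^\top\bx .
\]
Substituting (\ref{eq:gdp}) into (\ref{eq:net}) and using $a_r^2=1$, we get the exact identity
\begin{gather*}
f_{t+1}(\bx)=f_t(\bx)-\frac\eta n\sum_{i=1}^n\widetilde K(\bx,\bx_i)\,[\bP\bu(t)]_i,\\
\widetilde K(\bx,\bz)=\frac1m\sum_{r=1}^m\Big(\bx^\top\bz\;\theta_r(\bx)\,\ind{\bw_r(t)^\top\bz\ge0}+I_r(\bx)I_r(\bz)\Big).
\end{gather*}
The $r$-th summand differs from $G_r(\bx,\bz)$ by at most $1$. It equals $G_r(\bx,\bz)$ when $J_r(\bx,\bz)=0$, because then $\bw^\top\bx$ and $\bw^\top\bz$ have their initial signs on the whole segment. Hence $|\widetilde K-K|\le D_R$ pointwise. Subtracting (\ref{eq:h}), we obtain
\begin{equation}\label{eq:rec}
e_{t+1}=e_t-\eta\,\cS^*\bP e_t(\bS)+q_t,\qquad
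|q_t(\bx)|\le\frac1n\sum_{i=1}^nD_R(\bx,\bx_i)\,\big|[\bP\bu(t)]_i\big| .
\end{equation}
By the Cauchy--Schwarz inequality and the definition of $\nu$, we have $\|q_t\|_P^2+\|q_t\|_n^2\le(2B\rho)^2$.

On the sample, (\ref{eq:rec}) reads $e_{t+1}(\bS)=\bA e_t(\bS)+q_t(\bS)$, so $\|e_{t+1}\|_n\le2B\rho(t+1)$. On the sphere, $|K|\le1$ gives $\|\cS^*\bv\|_\infty\le\|\bv\|_n$ for all $\bv\in\RR^n$, so
\[
\|e_{t+1}\|_P\le\|e_t\|_P+\|e_t\|_n+2B\rho\le2B\rho\,(t^2+t+1)\le2B\rho\,(t+1)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The functions $\Phi_j=\cS^*\bv_j/\hlambda_j^{1/2}$, for $\hlambda_j>0$, are orthonormal eigenfunctions of $T_n$ with eigenvalues $\hlambda_j$, and they span its range. Complete them to an orthonormal basis $(\Phi_j)_{j\ge1}$ of $\cH$, with $\hlambda_j=0$ for the added elements. Put $\varepsilon=(\mu_{k_0}-\mu_{k_0+1})/3$. By Weyl's inequality, the $j$-th largest eigenvalues of $T_n$ and $T_K$ differ by at most $\varepsilon$. Therefore
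\begin{equation}\label{eq:weyl}
\hlambda_j\ge\mu_{k_0}-\varepsilon\ge2\varepsilon\quad(j\le r_0),\qquad
\hlambda_j\le\mu_{k_0+1}+\varepsilon\le\mu_{k_0}-\varepsilon\quad(j>r_0).
\end{equation}
Let $g=h_t-f^*$ and $g_j=\langle g,\Phi_j\rangle_\cH$. Let $\Pi$ be the orthogonal projection of $\cH$ onto the closed span of $\{\Phi_j\}_{j>r_0}$. From (\ref{eq:rkhs}), $\|T_n-T_K\|\le\varepsilon$ and (\ref{eq:weyl}),
\begin{equation}\label{eq:split}
\|g\|_P^2=\langle g,T_Kg\rangle_\cH\le\sum_{j\ge1}(\hlambda_j+\varepsilon)\,g_j^2
\le\frac32\sum_{j\le r_0}\hlambda_jg_j^2+\mu_{k_0}\|\Pi g\|_\cH^2 .
\end{equation}

\emph{The leading coordinates.} By (\ref{eq:res}), $g(\bS)=(\bI_n-\bA^t)\bxi-\bA^tf^*(\bS)$. For $j\le r_0$, the inner product of this identity with $\bv_j$ is
\[
\hlambda_j^{1/2}g_j=\big(1-(1-\eta\hlambda_j)^t\big)\langle\bxi,\bv_j\rangle_n
-(1-\eta\hlambda_j)^t\,\hlambda_j^{1/2}\langle f^*,\Phi_j\rangle_\cH .
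\]
For $\lambda\in[0,1]$ we have $\lambda(1-\eta\lambda)^{2t}\le\lambda e^{-2\eta t\lambda}\le1/(3\eta t)$. Squaring and summing gives
\begin{equation}\label{eq:head}
\sum_{j\le r_0}\hlambda_jg_j^2\le2\|\bP\bxi\|_n^2+\frac{2\gamma_0^2}{3\eta t}.
\end{equation}

\emph{The remaining coordinates.} By (\ref{eq:h}), $h_t$ lies in the span of $\Phi_1,\dots,\Phi_{r_0}$, so $\Pi g=-\sum_\ell\Pi f^*_\ell$. Since $T_Kf^*_\ell=\mu_\ell f^*_\ell$ and $\Pi$ commutes with $T_n$,
\[
(\mu_\ell-T_n)\,\Pi f^*_\ell=\Pi\,(T_K-T_n)f^*_\ell .
\]
For $\ell\le k_0$, (\ref{eq:weyl}) shows that the eigenvalues of $\mu_\ell-T_n$ on the range of $\Pi$ are at least $\mu_\ell-\mu_{k_0+1}-\varepsilon\ge\frac23(\mu_\ell-\mu_{k_0+1})$. Hence
\begin{equation}\label{eq:tail}
\|\Pi g\|_\cH\le\sum_{\ell=0}^{k_0}\|\Pi f^*_\ell\|_\cH
\le\frac32\sum_{\ell=0}^{k_0}\frac{\|(T_n-T_K)f^*_\ell\|_\cH}{\mu_\ell-\mu_{k_0+1}} .
\end{equation}
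Inserting (\ref{eq:head}) and (\ref{eq:tail}) into (\ref{eq:split}) proves the theorem.
\end{proof}

\subsection{Eigenvalues of the Integral Operator}

Like \citet{yangli2026}, we follow the computation of \citet{bach2017} and \citet{bietti2019}. We keep the formulas exact, which gives the ordering and the gaps for every $d\ge2$.

\begin{theorem}\label{thm:eig}
For all $d\ge2$ and $\ell\ge0$, we have $\mu_\ell\asymp\mu_\ell-\mu_{\ell+1}\asymp d^{-\ell}$, with positive constants that depend only on $\ell$. In particular, (\ref{eq:eig}) holds.
\end{theorem}

\begin{proof}
In this proof the hidden constants depend only on $\ell$. Let $s_\ell$ be the scalar (\ref{eq:funk}) for $\phi(\tau)=\ind{\tau\ge0}$, so $s_0=1/2$. For $\ell\ge1$, integrate (\ref{eq:rodrigues}) over $[0,1]$. The boundary term at $1$ vanishes, and the one at $0$ is read off from the binomial series of $(1-\tau^2)^{\ell+(d-3)/2}$. This gives
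\[
s_{2j+2}=0,\qquad s_{2j+1}=(-1)^j\,\omega_d\,\frac{1\cdot3\cdots(2j-1)}{(d-1)(d+1)\cdots(d+2j-1)}\qquad(j\ge0).
\]
For odd $\ell$ it follows that $s_\ell^2\asymp d^{-\ell}$ and $|s_{\ell+2}/s_\ell|=\ell/(\ell+d)$, so $s_\ell^2-s_{\ell+2}^2\asymp d^{-\ell}$.

The direction of $\bw_1(0)$ has law $P$. The operator with kernel $\E[I_1(\bx)I_1(\bz)]$ is therefore the square of the operator with kernel $\ind{\bx^\top\bz\ge0}$, and it acts on $\cH_\ell$ as $s_\ell^2$. By (\ref{eq:kernel}), (\ref{eq:three}) and (\ref{eq:funk}),
\[
\mu_0=s_0^2+s_1^2,\qquad\mu_\ell=s_\ell^2+\alpha_\ell s_{\ell-1}^2+(1-\alpha_\ell)s_{\ell+1}^2\quad(\ell\ge1).
\]
Since $\alpha_\ell\asymp1/d$, we get $0\le\mu_\ell\lesssim d^{-\ell}$. Moreover, $\mu_0-\mu_1=(1-1/d)/4$, and for odd $\ell$,
\[
\mu_\ell-\mu_{\ell+1}\ge(1-\alpha_{\ell+1})(s_\ell^2-s_{\ell+2}^2)\gtrsim d^{-\ell},\qquad
\mu_{\ell+1}-\mu_{\ell+2}=\alpha_{\ell+1}(s_\ell^2-s_{\ell+2}^2)\gtrsim d^{-\ell-1}.
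\]
Thus $d^{-\ell}\lesssim\mu_\ell-\mu_{\ell+1}\le\mu_\ell\lesssim d^{-\ell}$ for every $\ell\ge0$.
\end{proof}

\end{document}
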